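# The Price of Pooling First: Width and Depth Bounds for Efficient Function Sharing KANs

Claude

*Autonomous unpublished manuscript*

## Abstract

Function Sharing KANs (FS-KANs) come with two permutation equivariant layers. The full layer applies learnable functions and then pools. The efficient layer pools first, and was proposed without an expressivity guarantee. We show that, for standard pooling schemes, the two architectures represent the same maps, and we determine the cost of converting between them. Allowing skip connections, a full layer with $d'$ output channels can be simulated by efficient layers with $\lceil(\nu(G)-1)d'\rceil$ hidden channels in total, where $\nu(G)$ is computed from the orbits of normalizers of point stabilizers. For every permutation group $G$, this number is optimal among smooth networks of any depth that exactly represent a generic polynomial layer of high degree. For large exchangeable arrays, it is also optimal for approximation with continuous activations. For other groups, continuous activations can do better: with orbital pooling, the worst width overhead over transitive groups of degree at most $n$ drops from $\Theta(n)$ to $\Theta(\sqrt n)$. Finally, with row and column pooling on matrices, some FS-KANs of depth $L$ require efficient networks of depth $2L$ at any width, and $2L$ suffices.

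## 1 Introduction

Linear equivariant layers are cheap partly because pooling commutes with linear maps, so a sum over a set or a matrix row can be transformed once and then broadcast (Zaheer et al., 2017; Hartford et al., 2018). Kolmogorov–Arnold Networks (Liu et al., 2024) place a nonlinear function on every edge, and the order of the two operations then matters.

Elbaz et al. (2025) characterized all equivariant KA layers as *function sharing* layers, which apply functions before pooling. They proved that the resulting FS-KANs have the approximation power of parameter-sharing MLPs. To reduce the running time they also introduced an *efficient* layer, which pools first and has the same number of parameters. They note that their guarantees do not cover it, and they study the trade-off between its efficiency and its expressivity experimentally. This leaves open whether the guarantees extend to the efficient layer, and whether they can do so without a loss in width or depth.

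**Our approach.** We simulate each layer type by the other and prove matching lower bounds. Parameter counting does not separate the two layers, since they have equally many learnable functions. We instead track where in a smooth network each function of the target must be computed. Symmetry confines these computations to a few positions, and the number of positions determines the number of channels.

**Contributions.** Width means the total number of hidden channels, and skip connections are allowed.

**(i)** For every permutation group and every standard pooling scheme, we find the exact width that smooth efficient networks of any depth need to represent a generic high-degree polynomial full layer. For transitive groups we also solve the reverse problem.

**(ii)** For continuous activations and uniform approximation, we show that the same width is optimal on large exchangeable arrays. Over all transitive groups of degree at most $n$, the worst overhead with orbital pooling is $\Theta(\sqrt n)$.

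**(iii)** For the efficient matrix layer that Elbaz et al. use in rating prediction, we prove that the worst-case depth overhead is exactly a factor of two.

## 2 Related Work

**Expressivity of equivariant networks.** Universality has been studied in terms of tensor order (Maron et al., 2019), hidden representations (Ravanbakhsh, 2020) and depth (Pacini et al., 2025). Width lower bounds are known for set models (Wagstaff et al., 2022; Zweig & Bruna, 2022; Syed et al., 2026) and for message passing (Loukas, 2020). Our continuous lower bounds combine a cut argument, as in Loukas, with the Borsuk–Ulam theorem, as in Wagstaff et al. Our depth bound uses the color refinement viewpoint of Morris et al. (2019). These works do not compare the two orders of pooling, and we know of no earlier bounds for the efficient FS-KA layer.

**Superpositions of functions.** The gap between continuous and smooth superpositions goes back to Hilbert's thirteenth problem (Vitushkin, 2004), and Samadi et al. (2024) discuss it for KANs. Our smooth lower bound reduces to linear superpositions, which were studied by Vitushkin & Henkin (1967). The reduction uses field derivations, a standard tool in transcendence theory (Ax, 1971). Lemma A.1 is a variable-coefficient form of Bol's bound on the rank of a planar web, and its proof follows the differential-system approach (Hénaut, 2004; Pereira & Pirio, 2015). Fronzi (2026) relates Bol's bound to the identifiability of KANs. Lemma A.4 is the proof of Kolmogorov's theorem by Kahane (1975), applied to symmetric functions. Siegel et al. (2026) use related shifted grids for Deep Sets.

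## 3 Full and Efficient Function Sharing Networks

In this section we define the two layers (Section 3.1), convert each into the other (Section 3.2), and evaluate the cost for common groups (Section 3.3).

### 3.1 Preliminaries

Let $G\le S_n$ act on the nodes $[n]=\{1,\dots,n\}$, and let $G_p$ be the stabilizer of $p$. An input $\mathbf x\in[-1,1]^{n\times d}$ has channels $\mathbf x^1,\dots,\mathbf x^d\in\mathbb R^n$. Univariate functions act entrywise, and errors are measured in the supremum norm.

**Full layers.** The orbits of $G$ on $[n]^2$ are called *orbitals*. Their indicator matrices $A_1,\dots,A_H$ form a basis of the equivariant matrices. A full FS-KA layer with $d$ input and $d'$ output channels is

$$\Phi(\mathbf x)^j=\sum_{h=1}^H\sum_{i=1}^d A_h\,\phi_{h,j,i}(\mathbf x^i),\qquad j\in[d'].\tag{1}$$

**Efficient layers.** A *pooling scheme* $\mathcal B$ is a finite nonempty set of nonzero equivariant matrices with rational entries. The corresponding efficient layer is

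$$\tilde\Phi(\mathbf x)^j=\sum_{B\in\mathcal B}\sum_{i=1}^d\phi_{B,j,i}(B\mathbf x^i),\qquad j\in[d'].\tag{2}$$

A term is omitted at nodes where $B$ has a zero row, which happens only for intransitive groups.

An orbital matrix is *thin* if it has at most one nonzero entry per row. A scheme is *standard* if it spans the equivariant matrices and contains all thin orbital matrices. The *orbital scheme* $\{A_1,\dots,A_H\}$ is standard. It is the general construction of Elbaz et al. with their $\alpha_h$ set to zero. Their broadcast layers for sets, sets of signals and matrices are also standard when each set has at least three elements.

**Networks.** A network is a sequence of layers of one type, each of which may read the input and all earlier layers. Its *depth* is the number of layers. Its *width* $W$ is the total number of channels produced by all layers except the last. It is *smooth* if all its activations are $C^\infty$.

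### 3.2 Converting between the two layers

Call a node $p$ *minimal* if no $G_q$ is a proper subgroup of $G_p$. Let $N_p$ be the normalizer of $G_p$ in $G$. It preserves the set $E_p=\{q:G_q=G_p\}$. Define

$$\nu(G)=\max_{p\text{ minimal}}\frac{\text{number of }N_p\text{-orbits on }[n]}{\text{number of }N_p\text{-orbits on }E_p}.$$

For transitive $G$ the denominator is $1$, so $\nu(G)$ is the number of orbits of $N_p$.

**Proposition 1.** *For every $G\le S_n$ and every standard scheme, each full layer equals an efficient network of depth at most two and width $\lceil(\nu(G)-1)d'\rceil$. Its activations are linear combinations of the original activations and the identity.* (Proof in Appx. A.2.)

For the reverse direction, let $\kappa(\mathcal B)$ be the number of $G$-orbits of lines in $\mathbb R^n$ that are spanned by a row of some $B\in\mathcal B$.

**Proposition 2.** *For transitive $G$ and a standard scheme $\mathcal B$, each efficient layer equals a full network of depth at most two and width $(\kappa(\mathcal B)-1)d$. Its activations are linear combinations of rescaled original activations and the identity.* (Proof in Appx. A.3.)

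In both constructions, $d$ extra channels that copy the input remove the need for skip connections.

**Corollary 3.1.** *For every $G$ and every standard scheme, full and efficient networks with spline activations represent the same maps. Converting in either direction at most doubles the depth.*

One direction applies Proposition 1 to each layer. For the other, one full layer computes all the vectors $B\mathbf x^i$, and a second applies the activations node by node.

### 3.3 Examples

In the table, $m,m'\ge3$, and $\kappa$ refers to the orbital scheme.

| Data | Group | $H$ | $\nu$ | $\kappa$ |
|---|---|---|---|---|
| Periodic signals | $C_n$ | $n$ | $1$ | $1$ |
| Sets | $S_m$ | $2$ | $2$ | $2$ |
| Sets of signals | $S_m\times C_T$ | $2T$ | $2$ | $2$ |
| Matrices | $S_m\times S_{m'}$ | $4$ | $4$ | $4$ |
| Exchangeable $k$-way arrays | $S_m^k$ | $2^k$ | $2^k$ | $2^k$ |
| Cyclic sequences of sets | $S_m\wr C_m$ | $m+1$ | $m+1$ | $3$ |
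| Signals with reflection, odd $n\ge3$ | $D_n$ | $\frac{n+1}2$ | $\frac{n+1}2$ | $\frac{n+1}2$ |
| Order-2 tensors, $m\ge4$ | $S_m$ | $15$ | $6$ | – |
| Order-3 tensors, $m\ge6$ | $S_m$ | $203$ | $22$ | – |

If $G$ is transitive and $G_p$ fixes only $p$, then $N_p=G_p$ and $\nu=H$. For sets of signals, $N_p=S_{m-1}\times C_T$, so the overhead does not depend on the signal length. For order-$k$ tensors with $m\ge2k$, the minimal nodes are the tuples with distinct entries, and $N_p=S_k\times S_{m-k}$. This gives $\nu=\sum_\pi2^{|\pi|}$, summed over the set partitions $\pi$ of $[k]$.

## 4 An Analysis of the Optimal Width and Depth

We now ask whether the conversions can be improved. Given $G$ and $\mathcal B$, put $M=n|\mathcal B|(d+d')$. Call a layer of either type *generic* if its activations are polynomials of a common degree $g>4M^7$ whose nonconstant coefficients are algebraically independent over $\mathbb Q$. Almost every layer of such a degree is generic. Some condition on the degree is necessary, because $gd$ channels of monomials simulate any full layer of degree $g$.

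**Proposition 3.** *The following bounds hold at every depth.*

1. *For every $G\le S_n$ and every scheme, a smooth efficient network that equals a generic full layer has width at least $\lceil(\nu(G)-1)d'\rceil$.*
2. *For transitive $G$ and a standard scheme $\mathcal B$, a smooth full network that equals a generic efficient layer has width at least $(\kappa(\mathcal B)-1)d$.*

*Thus Propositions 1 and 2 are exactly optimal for smooth networks and generic targets.*

**Proof idea.** We apply derivations of the field $\mathbb R$ to the Taylor coefficients of the network. This shows that first-order changes of its activations can follow every change of the target's activations. A web rank bound then shows that, up to a space of bounded dimension, a change in a function of $x_p$ must come from activations whose argument depends on $x_p$ alone. For minimal $p$, equivariance places these activations at nodes of $E_p$. Summing over the orbits of $N_p$ turns this into a rank inequality. The full proof is in Appx. A.4.

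Splines are not smooth, and exact equality is a strong requirement. For exchangeable arrays, which include sets and matrices, the bound holds without either assumption.

**Proposition 4.** *Let $G=S_m^k$ act on $[m]^k$, with $m\ge(2^k-1)d'+2$. There is a full layer with linear spline activations such that, for any scheme, every efficient network with continuous activations and error less than $1/2$ has width at least $(2^k-1)d'=(\nu(G)-1)d'$.* (Proof in Appx. A.5.)

For other groups, dropping smoothness changes the answer.

**Proposition 5.** *Let $d=d'$ and $n\ge2$.*

1. *For transitive $G\le S_n$ and the orbital scheme, every continuous full layer equals a continuous efficient network of depth two and width at most $(\sqrt{8n}+1)d$. If every $A_h$ has row sums at most $v$, then width $(2v+1)d$ suffices.*
2. *For $n=m^2$ and $G=S_m\wr C_m$, there is a full layer with linear spline activations such that, for any scheme, every continuous efficient network with error less than $1/2$ has width at least $(\sqrt n-1)d$.*

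The proof is in Appx. A.6. Replacing the activations in part 1 by splines gives any desired accuracy at the same width. For the dihedral group $D_n$ with $n$ odd and orbital pooling, a generic layer therefore needs exactly $(n-1)d/2$ smooth channels, while $5d$ continuous channels suffice.

Finally, additional width cannot always compensate for the doubled depth in Corollary 3.1.

**Proposition 6.** *Let $L\ge1$, $m\ge L+4$ and $G=S_m\times S_m$. Let the scheme consist of the identity, the row sums, the column sums and the total sum. There is a full network of depth $L$, with two input channels, one channel per layer and linear spline activations, such that every efficient network of depth less than $2L$ has error at least $1$. This holds for any width and arbitrary activations.*

**Proof idea.** The full network spreads a mark along a cycle, one step per layer. An efficient layer can send a message to a whole row, but a second layer must combine it with the matrix entries before the column sums can use it. The full proof is in Appx. A.7.

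**Implications for efficiency.** Let $G$ be transitive. Direct evaluation of a full layer takes $nH$ activation calls per pair of channels. A standard efficient layer takes at least $n|E_p|$, because there are $|E_p|$ thin orbitals. Each $N_p$-orbit contains at most $|N_p:G_p|=|E_p|$ orbits of $G_p$, so $H\le\nu(G)|E_p|$. Pooling first thus saves at most a factor $\nu(G)$ in activation calls. By Proposition 3, recovering a generic full layer smoothly multiplies the number of channels, outputs included, by that same factor.

## 5 Conclusion

For standard schemes, the expressivity guarantees of FS-KANs extend to their efficient variant, and we have identified the optimal cost of this extension in several settings. The results have limitations. The formula for arbitrary groups concerns exact smooth representation of high-degree layers. For continuous activations we determine the width for large arrays and its worst-case order over transitive groups, but not its value for each group. The depth lower bound concerns the row and column scheme only. The results also say nothing about optimization or generalization.

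## A Proofs

### A.1 Supporting lemmas

The first two lemmas give the smooth lower bounds. The last two treat continuous activations.

**Lemma A.1.** *Fix $c_l,a_l\in\mathbb R[[t,u]]$ for $l\in[\mu]$, where each $a_l$ is nonzero and has no constant term. Consider all tuples of univariate formal series $\psi_l$ with $\sum_lc_l\psi_l(a_l)=0$. The partial sums $\sum_{l:\,\partial_ua_l=0}c_l\psi_l(a_l)$ form a real vector space of dimension at most $\mu^2$.*

*Proof.* Let $\mathbb K=\mathbb R((t))((u))$. The common kernel of $\partial_t$ and $\partial_u$ on $\mathbb K$ is $\mathbb R$. Let $\mathcal D=\mathbb K[\partial_t,\partial_u]$ be the ring of differential operators, filtered by order. Its graded ring is the polynomial ring $S=\mathbb K[\xi,\eta]$.

The nonzero vector field $X_l=(\partial_ua_l)\partial_t-(\partial_ta_l)\partial_u$ annihilates every series $\psi(a_l)$. Partition $[\mu]$ into classes $I$ according to proportionality of these fields over $\mathbb K$, and choose one field $X_I$ from each class.

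There is a monic operator $Q_I$ of order $|I|$ in $X_I$ that annihilates $c_l$ for all $l\in I$. To build it, start from $Q=1$ and go through $l\in I$. Replace $Q$ by $\big(X_I-\frac{X_I(Qc_l)}{Qc_l}\big)Q$ if $Qc_l\ne0$, and by $X_IQ$ otherwise. The sums $y_I=\sum_{l\in I}c_l\psi_l(a_l)$ then satisfy

$$Q_Iy_I=0\ \text{ for all }I,\qquad\sum_Iy_I=0.\tag{3}$$

Let $\mathcal M$ be the $\mathcal D$-module with one generator per class and the relations (3). The principal symbols $s_I$ of the $Q_I$ are pairwise coprime binary forms whose degrees sum to $\mu$. The graded module of $\mathcal M$ is a quotient of the cokernel of the diagonal map $S\to\bigoplus_IS/(s_I)$.

In degree $r$, the target of this map has dimension at most $\mu$. Its kernel is the ideal generated by $\prod_Is_I$, so its image has dimension $\min(r+1,\mu)$. The cokernel therefore vanishes in degrees $r\ge\mu-1$, and $\dim_{\mathbb K}\mathcal M\le\mu^2$.

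Solutions of (3) correspond to $\mathcal D$-linear maps $\mathcal M\to\mathbb K$. If such maps $f_i$ are independent over $\mathbb R$, they are independent over $\mathbb K$. Indeed, take a shortest relation $\sum\lambda_if_i=0$, with one coefficient equal to $1$. Differentiating gives the shorter relations $\sum(\partial_t\lambda_i)f_i=\sum(\partial_u\lambda_i)f_i=0$. Hence all $\lambda_i$ are real, a contradiction. So the solution space of (3) has real dimension at most $\mu^2$. ∎

The next lemma needs some terminology. A *unit* is a pair of a node and a non-input channel. Its value is a sum of *gates* $\psi(a)$, where the argument $a$ is a rational linear combination of inputs and earlier units. Let $t$ be a nonzero linear form on the input space. A gate is *aligned with $t$* if the Taylor series of $a-a(0)$ at the origin is a nonzero power series in $t$.

Each output $F_o$ of a layer $F$ is a sum of terms $\phi(\ell(\mathbf x))$, with $\ell$ a nonzero rational linear form. A *variation* $\dot F$ of a generic layer is a layer of the same shape whose activations are arbitrary polynomials of degree at most $g$ with no constant term. Let $\dot F_o^t\in\mathbb R[t]$ be the sum of those terms of $\dot F_o$ in which $\ell$ is a multiple of $t$.

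**Lemma A.2.** *Suppose that a smooth network equals a generic layer $F$. Let $\mu$ be the number of its gates plus the largest number of terms in an output of $F$. Fix a linear form $t$ and a vector $\mathbf e$ with $t(\mathbf e)=1$. Let $J_{o,w}\in\mathbb R[[t]]$ be the Taylor series, along the line $\mathbf x=t\mathbf e$, of the derivative of output $o$ with respect to an additive perturbation of unit $w$.*

*There are real spaces $V_o\subset\mathbb R[[t]]$ of dimension at most $\mu^2$ with the following property. For every variation $\dot F$ there are series $\omega_w\in\mathbb R[[t]]$, zero unless $w$ has a gate aligned with $t$, such that*

$$\dot F_o^t-\sum_wJ_{o,w}\,\omega_w\in V_o\qquad\text{for every output }o.$$

*Proof.* Pass to Taylor series at the origin and remove constant terms. That is, replace each unit $z$ by $z-z(0)$, and the activation of each gate by $s\mapsto\psi(a(0)+s)-\psi(a(0))$. The resulting formal network computes $F-F(0)$.

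Fix $\dot F$. The nonconstant coefficients of the activations of $F$ belong to a transcendence basis of $\mathbb R$ over $\mathbb Q$. A derivation can be prescribed freely on such a basis, and it extends to algebraic extensions in characteristic zero. So some derivation $\delta:\mathbb R\to\mathbb R$ sends each of these coefficients to the corresponding coefficient of $\dot F$.

Let $\delta$ act on power series coefficientwise. It vanishes on $\mathbb Q$, so $\delta(F-F(0))=\dot F$, and it commutes with the rational combinations that form the arguments. If $a$ has no constant term, each coefficient of $\psi(a)$ is an integer polynomial in the coefficients of $\psi$ and $a$. The Leibniz rule gives

$$\delta\big(\psi(a)\big)=(\delta\psi)(a)+\psi'(a)\,\delta a.$$

Hence the series $\delta z$ obey the same linear recursion as the first-order response of the network when each gate $\gamma$ is perturbed by $(\delta\psi_\gamma)(a_\gamma)$. Solving this recursion gives

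$$\dot F_o=\sum_w\mathcal J_{o,w}\sum_{\gamma\text{ gate of }w}(\delta\psi_\gamma)(a_\gamma).\tag{4}$$

Here $\mathcal J_{o,w}$ is the multivariate Taylor series of the derivative in the statement. Neither $\mathcal J_{o,w}$ nor $a_\gamma$ depends on $\dot F$. Gates with $a_\gamma=0$ contribute nothing and are discarded.

Write $\mathbf x=t\mathbf e+\mathbf y$ with $\mathbf y\in\ker t$. Suppose that an argument $a_\gamma$, or a form $\ell$ of $F$, is not a series in $t$. Then the coefficient of some power of $t$ in it has a nonzero homogeneous part of positive degree in $\mathbf y$. Choose one such part for each of these finitely many series, and choose $\mathbf e'\in\ker t$ at which none of the chosen parts vanishes.

Substitute $\mathbf x=t\mathbf e+u\mathbf e'$ in (4). The arguments that are independent of $u$ are exactly those that were series in $t$. For each $o$, Lemma A.1 places the corresponding part of (4) in a fixed space of dimension at most $\mu^2$. Setting $u=0$ proves the claim, with $\omega_w$ the sum of $(\delta\psi_\gamma)(a_\gamma)$ over the aligned gates of $w$. ∎

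**Lemma A.3.** *Let $K\le G$, and let $R\subset[n]$ be the union of distinct $K$-orbits $R_0,\dots,R_D$ of equal size, where $D\ge1$. Suppose that for each $q\notin R$, some element of $G_q$ permutes $R_0,\dots,R_D$ in a single cycle. For $\xi\in[0,1]^D$ define $x(\xi)\in[-1,1]^n$ by*

$$x(\xi)=\frac{r-1+\xi_r/2}{D}\ \text{ on }R_r\ (r\ge1),\qquad x(\xi)=-\sum_r\frac{\xi_r}{2D}\ \text{ on }R_0,\qquad x(\xi)=0\ \text{ off }R.$$

*Feed $x(\xi^1),\dots,x(\xi^e)$ to the first $e$ channels of a map $F$, and zero to the others. Suppose that each $\xi^i_r$ equals a fixed output of $F$ at a node outside $R$. Then every continuous efficient network that approximates $F$ with error less than $1/2$ has width at least $eD$.*

*Proof.* These inputs are $K$-invariant, so every channel $z$ of the network is constant on each $R_r$. For $q\notin R$, row $q$ of an equivariant matrix $B$ is $G_q$-invariant, so it gives the same total weight to each $R_r$. Thus $(Bz)_q$ depends only on the values of $z$ off $R$ and on $\sum_{p\in R}z_p$.

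For the input channels, these quantities do not depend on $\xi^1,\dots,\xi^e$. By induction on the layers, all outputs off $R$ are determined by the sums over $R$ of the $W$ hidden channels. These sums define a continuous map $[0,1]^{eD}\to\mathbb R^W$.

If $W<eD$, the Borsuk–Ulam theorem gives two antipodal points on the boundary of the cube with the same image. They differ by $1$ in some coordinate. The corresponding output of $F$ differs by $1$ between them, while that of the network does not change. ∎

To apply Lemma A.3, let $\theta_r$ be the hat function supported on $[\frac{r-1}D,\frac rD]$ with value $1$ at the midpoint. Then

$$\theta_r(x(\xi))=\xi_r\mathbf 1_{R_r}\qquad(r\in[D]).\tag{5}$$

**Lemma A.4.** *For each $v\ge1$ there are $\chi_1,\dots,\chi_{2v+1}\in C[-1,1]$ such that every symmetric continuous function on $[-1,1]^v$ has the form $\sum_l\Psi_l\big(\sum_{p=1}^v\chi_l(x_p)\big)$ with continuous $\Psi_l$.*

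*Proof.* Fix $\rho$ with $\frac v{v+1}<\rho<1$. For symmetric $f$ of norm $1$, let $U_f$ be the set of tuples $\chi$ for which some $\Psi_l$ of norm at most $1$ achieve error less than $\rho$. This set is open.

To see that it is dense, divide $[-1,1]$ into many equal, consecutively numbered cells. Let family $l$ consist of the closed intervals that remain after deleting the interiors of the cells numbered $l$ modulo $2v+1$. Each point is missed by at most one family. Perturb $\chi_l$ slightly so that it is constant on each interval of family $l$, with values linearly independent over $\mathbb Q$.

Now $\sum_p\chi_l(x_p)$ is constant on each product of $v$ such intervals, and it determines the product up to the order of its factors. Since $f$ is symmetric, we may let $\Psi_l$ send this constant to $f(\text{center})/(v+1)$. Extend $\Psi_l$ continuously with $|\Psi_l|\le\frac1{v+1}$.

Every $x$ lies in such a product for at least $v+1$ families. The terms of any $v+1$ of them sum to $f(x)+o(1)$ as the cells shrink, uniformly in $x$. The other $v$ terms contribute at most $\frac v{v+1}$. So the perturbed tuple lies in $U_f$.

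By Baire's theorem, some $\chi$ lies in $U_f$ for a countable dense set of $f$. Every symmetric $f$ then has an approximation with $\|\Psi_l\|\le\|f\|$ and error at most $\frac{1+\rho}2\|f\|$. The residual is symmetric, so we can iterate and sum the resulting uniformly convergent series. ∎

### A.2 Proof for Proposition 1

Write $A[a,b]$ for the matrix of the orbital containing $(a,b)$. It is thin exactly when $G_a\le G_b$. For thin $A$, the vector $A\phi(\mathbf x^i)$ is a term of (2).

We use the following factorization:

$$G_r\le G_b\quad\Longrightarrow\quad A[a,b]=\lambda\,A[a,r]\,A[r,b]\ \text{ for some }\lambda>0.\tag{6}$$

Indeed, $A[a,b]$ is a positive multiple of $Y[a,b]=\sum_{\sigma\in G}e_{\sigma a}e_{\sigma b}^\top$. If $G_r\le G_b$, then $\sigma r=\tau r$ implies $\sigma b=\tau b$, so $Y[a,r]Y[r,b]=|G_r|\,Y[a,b]$.

Choose one minimal node $p$ for each conjugacy class of minimal stabilizers. The $G$-orbits that meet $E_p$ correspond bijectively to the $N_p$-orbits on $E_p$. Different chosen nodes give different $G$-orbits. A *slot* for $p$ is a pair consisting of one of these $G$-orbits and a hidden channel.

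With $W=\lceil(\nu(G)-1)d'\rceil$, there are enough slots to assign a distinct one to each pair $(Q,j)$, where $Q$ is an $N_p$-orbit outside $E_p$ and $j\in[d']$. For each pair fix $a\in Q$, and fix $r\in E_p$ in the orbit of its slot. If the slot has channel $c$, the second layer adds $A[a,r]\mathbf z^c$ to output $j$. This is possible with linear activations because the scheme spans the equivariant matrices. This term reads no other slot.

Now take a term $A_h\phi(\mathbf x^i)$ of output $j$. If $A_h$ is thin, the second layer computes it directly. Otherwise, since every stabilizer contains a minimal one, the orbital contains a pair $(a',b)$ with $G_p\le G_b$ for a chosen $p$. Here $a'\notin E_p$, as $A_h$ is not thin.

Applying an element of $N_p$ preserves the inclusion $G_p\le G_b$. We may therefore assume that $a'$ is the node $a$ fixed for a pair $(Q,j)$. Let the first layer add $\lambda A[r,b]\phi(\mathbf x^i)$ to channel $c$. This vector is supported on the slot, and by (6) it contributes exactly $A_h\phi(\mathbf x^i)$ to output $j$. ∎

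### A.3 Proof for Proposition 2

By transitivity, the lines spanned by the rows of each $B\in\mathcal B$ form one $G$-orbit. Choose one matrix for each of the $\kappa(\mathcal B)$ orbits, taking the identity for its own orbit. The first layer computes $B\mathbf x^i$ for every other chosen $B$ and every $i$, using $(\kappa(\mathcal B)-1)d$ channels.

Let $B'\in\mathcal B$. Row $q$ of $B'$ equals $\lambda$ times some row $r$ of a chosen $B$. By equivariance, $(B'\mathbf x^i)_{\sigma q}=\lambda(B\mathbf x^i)_{\sigma r}$ for all $\sigma\in G$. If $A[q,r]$ has row sums $v$, it follows that

$$\phi(B'\mathbf x^i)=v^{-1}A[q,r]\,\phi(\lambda B\mathbf x^i).$$

The right-hand side is a term of a full second layer. ∎

### A.4 Proof for Proposition 3

**Part 1.** Let $p$ be a minimal node that attains $\nu(G)$. Let $N_p$ have $\alpha$ orbits on $[n]$ and $\beta$ orbits on $E_p$. Suppose that $\beta W<(\alpha-\beta)d'$. Then $W\le(n-1)d'$, so the network has at most $n|\mathcal B|(d+W)(W+d')\le M^3$ gates, and $\mu\le2M^3$.

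Apply Lemma A.2 with $t=x^1_p$, and with $\mathbf e$ equal to $1$ throughout channel $1$ and $0$ elsewhere. If $h(q)$ denotes the orbital of $(q,p)$, then

$$\dot F^t_{(q,j)}=\dot\phi_{h(q),j,1}(t).$$

The argument of a gate at node $r$ has the form $(B\mathbf z^c)_r$, which is a $G_r$-invariant function of the input. If the gate is aligned with $x_p^1$, then $G_r$ must fix $p$. By minimality, $r\in E_p$. So $\omega_{(r,c)}=0$ for $r\notin E_p$. Moreover, output units at nodes of $E_p$ do not influence outputs at other nodes.

The line $t\mathbf e$ is fixed pointwise by $G$, so equivariance gives $J_{(\sigma q,j),(\sigma r,c)}=J_{(q,j),(r,c)}$. Let $Q$ be an $N_p$-orbit outside $E_p$ and $P$ an $N_p$-orbit inside $E_p$. Then

$$\bar J_{(Q,j),(P,c)}=\sum_{q\in Q}J_{(q,j),(r,c)}$$

does not depend on the choice of $r\in P$. Summing the conclusion of Lemma A.2 over $q\in Q$ gives

$$\sum_{q\in Q}\dot\phi_{h(q),j,1}(t)-\sum_{P,c}\bar J_{(Q,j),(P,c)}\sum_{r\in P}\omega_{(r,c)}\ \in\ \sum_{q\in Q}V_{(q,j)},\tag{7}$$

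where $c$ ranges over the hidden channels.

The matrix $\bar J$ has $(\alpha-\beta)d'$ rows and only $\beta W$ columns. Since $\mathbb R[[t]]$ is an integral domain, some nonzero row vector $\lambda$ over it satisfies $\lambda\bar J=0$. Multiply (7) by $\lambda_{Q,j}$ and sum. For every variation, the series

$$\sum_{Q,j}\lambda_{Q,j}(t)\sum_{q\in Q}\dot\phi_{h(q),j,1}(t)\tag{8}$$

then lies in one fixed real space of dimension at most $nd'\mu^2\le4M^7$.

Choose $(Q,j)$ with $\lambda_{Q,j}\ne0$, and choose $q_0\in Q$. For $l\in[g]$, take the variation with $\dot\phi_{h(q_0),j,1}(t)=t^l$ and all other activations zero. The nodes $q$ with $h(q)=h(q_0)$ form a $G_p$-orbit, which is contained in $Q$. So (8) is a positive multiple of $\lambda_{Q,j}(t)\,t^l$. These $g$ series are linearly independent, which contradicts $g>4M^7$.

**Part 2.** Suppose that $W<(\kappa(\mathcal B)-1)d$. Since $\kappa(\mathcal B)\le|\mathcal B|$, the network has at most $n^2(d+W)(W+d')\le M^2$ gates, and $\mu\le2M^2$.

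Fix $B\in\mathcal B$, a node $q$ and an input channel $i$, and let $t=(B\mathbf x^i)_q$. For $l\in[g]$, take the variation with $\dot\phi_{B,1,i}(s)=s^l$ and all other activations zero. Then $\dot F^t_{(q,1)}=t^l$. If no gate were aligned with $t$, Lemma A.2 would place $t,\dots,t^g$ in a space of dimension at most $4M^4<g$. So some gate is aligned with $t$.

In a full network, the argument of a gate is a single entry of an input or hidden channel. The lowest nonconstant homogeneous part of this entry's Taylor series is a nonzero multiple of a power of $t$, so it determines the line $\mathbb Rt$. By transitivity, the other entries of that channel are series in $G$-translates of $t$. The channel therefore determines both $i$ and the orbit of the line spanned by row $q$ of $B$.

There are $\kappa(\mathcal B)d$ such pairs, so $d+W\ge\kappa(\mathcal B)d$, a contradiction. ∎

### A.5 Proof for Proposition 4

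Let $D=(2^k-1)d'$, and identify $D+1$ of the $m$ indices with $Z=\mathbb Z/(D+1)$. Let $R=Z^k$, and let $R_r$ consist of the tuples with coordinate sum $r$. Let $K$ consist of the coordinatewise shifts of $Z$ whose total shift is zero, acting trivially on the remaining indices.

The sets $R_r$ are $K$-orbits of equal size. A node $q\notin R$ has a coordinate outside $Z$. Shifting that coordinate by one fixes $q$ and cycles the sets $R_r$. So the group hypotheses of Lemma A.3 hold.

For nonempty $I\subseteq[k]$, choose a node $q_I$ whose coordinates outside $Z$ are exactly those in $I$. Let $P_I$ be the equivariant matrix that sums over the coordinates in $I$ and broadcasts the result. For nonempty $I$ and $I'$,

$$(P_{I'}\mathbf 1_{R_r})_{q_I}=\begin{cases}(D+1)^{|I'|-1}&\text{if }I\subseteq I',\\0&\text{otherwise.}\end{cases}$$

This system is triangular with nonzero diagonal, and it does not depend on $r$. Hence there are linear combinations $B_I$ of the $P_{I'}$ such that, for every $r$, the entry $(B_I\mathbf 1_{R_r})_{q_{I'}}$ is $1$ if $I'=I$ and $0$ otherwise.

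Number the pairs $(I,j)$ by $r(I,j)\in[D]$, and define the full layer

$$F(\mathbf x)^j=\sum_{I\ne\emptyset}B_I\,\theta_{r(I,j)}(\mathbf x^1).$$

By (5), its output at $(q_I,j)$ is $\xi^1_{r(I,j)}$. Lemma A.3 with $e=1$ gives $W\ge D$. ∎

### A.6 Proof for Proposition 5

**Part 1.** Let $v_h$ be the row sum of $A_h$, so that $\sum_hv_h=n$. Fix an integer $v\ge1$.

For each orbital with $v_h>v$ and each output $j$, the first layer computes $\sum_i\phi_{h,j,i}(\mathbf x^i)$, and the second layer multiplies it by $A_h$. There are at most $n/(v+1)$ such orbitals.

For the other orbitals, the first layer computes the $(2v+1)d$ channels $\chi_l(\mathbf x^i)$ given by Lemma A.4. Apply that lemma to $\sum_{p=1}^v\phi_{h,j,i}(x_p)$, set $v-v_h$ of the variables to zero, and absorb the resulting constants. This gives continuous functions $\Psi_l$, depending on $h,j,i$, with

$$A_h\phi_{h,j,i}(\mathbf x^i)=\sum_l\Psi_l\big(A_h\chi_l(\mathbf x^i)\big).$$

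These are terms of an efficient second layer.

If no orbital has $v_h>v$, the width is $(2v+1)d$. In general it is at most $\big(2v+1+\frac n{v+1}\big)d$. Taking $v=\lfloor\sqrt{n/2}\rfloor$ bounds this by $(\sqrt{8n}+1)d$.

**Part 2.** The nodes are pairs $(b,p)\in\mathbb Z/m\times[m]$. The group permutes the nodes of each block $b$ freely and rotates the blocks. In Lemma A.3 take $K$ trivial and $D=m-1$, and let $R_0,\dots,R_D$ be the single nodes of block $0$. The stabilizer of any node outside this block contains an $m$-cycle on it. Define the full layer

$$F(\mathbf x)^j_{(b,p)}=\sum_{r=1}^{m-1}\sum_{p'=1}^m\theta_r\big(x^j_{(b-r,p')}\big).$$

By (5), its output in channel $j$ on block $r\ne0$ is $\xi^j_r$. Lemma A.3 with $e=d$ gives $W\ge(m-1)d$. ∎

### A.7 Proof for Proposition 6

We use a single input $\mathbf x=(a,b)$. Let $a_{ij}=1$ if $j-i\in\{0,1\}$ modulo $m$, and $a_{ij}=0$ otherwise. This matrix describes a cycle of length $2m$ whose vertices are the rows and the columns. Let $b=(e_1-e_2)(e_1-e_2)^\top$. Both channels have constant row sums and constant column sums.

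Let $X_0=\emptyset$, and let $X_1$ consist of rows $1,2$ and columns $1,2$. For $r\ge1$, let $X_{r+1}$ consist of $X_r$ and its neighbors on the cycle. For $1\le r\le L$, the set $X_r$ is an arc with $r+1$ rows and $r+1$ columns.

**The full network.** Choose linear splines $\pi$ and $\phi$ with the following values on $\{0,\dots,9\}$. The function $\pi$ is the parity, and $\phi$ is the indicator of $\{3,5,7,9\}$. Define full layers by

$$z^{(1)}_{ij}=a_{ij}+2\sum_l|b_{il}|+2\sum_l|b_{lj}|,\qquad z^{(r+1)}_{ij}=\pi\big(z^{(r)}_{ij}\big)+2\sum_l\phi\big(z^{(r)}_{il}\big)+2\sum_l\phi\big(z^{(r)}_{lj}\big).$$

We claim that $z^{(r)}_{ij}$ lies in $\{0,\dots,9\}$, has parity $a_{ij}$, and is at least $2$ exactly when row $i$ or column $j$ lies in $X_r$. This is immediate for $r=1$. If it holds for $r$, then $\phi(z^{(r)})$ marks the edges of the cycle with an endpoint in $X_r$, which gives the claim for $r+1$.

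**Efficient networks.** Give a row or column $y$ the label $c_r(y)=y$ if $y\in X_r$, and $c_r(y)=*$ otherwise. We use two families of linear spaces of matrices:

- $\mathcal U_r$ consists of the matrices whose $(i,j)$ entry is a function of $(c_r(i),c_r(j),a_{ij},b_{ij})$.
- $\mathcal V_r$, for $r\ge1$, is the sum of $\mathcal U_{r-1}$ and the space of matrices with entries $f(c_r(i))+f'(c_r(j))$.

They satisfy $\mathcal U_{r-1}\subseteq\mathcal V_r\subseteq\mathcal U_r$.

For $z\in\mathcal V_r$, the sum of row $i$ depends only on $c_r(i)$. This is clear for the second summand of $\mathcal V_r$. For the first, note that $b$ vanishes on every row outside $X_r$, and both neighbors of such a row lie outside $X_{r-1}$. In a matrix from $\mathcal U_{r-1}$, all these rows therefore have the same multiset of entries. The same argument applies to columns.

It follows that an efficient layer reading channels in $\mathcal U_{r-1}$ produces channels in $\mathcal V_r$, and one reading channels in $\mathcal V_r$ produces channels in $\mathcal U_r$. The first layer produces channels in $\mathcal U_0$, since the input has constant row and column sums. Hence every efficient network of depth at most $2L-1$ has its output in $\mathcal U_{L-1}$.

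Choose a row $i\in X_L\setminus X_{L-1}$ and a row $i'\notin X_L$. At least three columns lie outside $X_L$, so among them are $j$ and $j'$ with $a_{ij}=a_{i'j'}=0$. Every matrix in $\mathcal U_{L-1}$ has equal entries at $(i,j)$ and $(i',j')$. However, $z^{(L)}_{ij}\ge2$ and $z^{(L)}_{i'j'}=0$. The error is therefore at least $1$ at one of these two entries. ∎
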